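\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{proposition}[theo]{Proposition}
\newtheorem{corollary}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem*{algorithm}{Algorithm}

\title{Learning Optimal Search Strategies\\ under Random Congestion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the repeated parking problem when the supply of free lots changes from day to day. Free lots form a Poisson process whose intensity is an unknown profile multiplied by a hidden daily factor with an unknown distribution. Arrivals are then dependent, and the optimal rule learns the factor while searching: it has one indifference position for every number of free lots seen so far. We prove that the minimax regret against this rule after $T$ rounds is of exact order $(\ln T)^{4/3}$, for Lipschitz profiles and arbitrary factor distributions on a compact interval. The lower bound holds for all policies, even if the profile is known and the interval is arbitrarily short.
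\end{abstract}

\begin{center}\footnotesize
\begin{tabular}{r@{ : }p{10cm}}
{\itshape 2020 MSC} & Primary: 60G40, 62C12; secondary: 93E35, 60G55.\\
{\itshape Keywords} & optimal stopping, parking problem, mixed Poisson process, empirical Bayes, minimax regret.
\end{tabular}
\end{center}

\section*{Introduction}

A commuter drives along a one-way street and wants to park near her office. She sees the free lots one at a time and cannot return to a lot she has passed. Ankirchner and Thiel \cite{AT} asked how much she loses over $T$ days by not knowing the law of the free lots. For Poisson arrivals with the same unknown intensity function on all days, they found that the loss is of order $\ln T$.

In a Poisson model, the lots seen so far say nothing about the lots ahead. For this reason a single threshold is optimal, and only one number has to be learned. But some days are busier than others, and a driver who has already passed many free lots should become more demanding. How much does it cost to learn, across days, the best way of learning within a day?

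We answer this question for the model in which the intensity on a given day is $Z\lambda(t)$. The factor $Z$ is drawn afresh each day from a distribution $G$ and is never revealed. Both $\lambda$ and $G$ are unknown and nonparametric, and the street is observed only up to the chosen lot. The optimal rule takes the $k$-th free lot if it lies beyond a position $b_k^*$. Thus infinitely many thresholds have to be learned, and a policy that uses one threshold per day has linear regret unless $Z$ is constant.

Our main result is that the minimax regret is of order
\[(\ln T)^{4/3}.\]
So logarithmic regret becomes impossible as soon as the intensity may fluctuate, but the whole adaptive rule can be learned at the price of a factor $(\ln T)^{1/3}$.

The exponent comes from two effects. First, after $n$ rounds the $k$-th threshold costs about $k^{-1/2}/n$ per round, provided that it is estimated also from rounds in which fewer than $k$ lots were passed. Second, only the first $(\ln n)^{2/3}$ thresholds need to be estimated individually. The others can be obtained, by analytic continuation, from the joint law of the first two free lots. Summing $k^{-1/2}/n$ over $k\le(\ln n)^{2/3}$ and $n\le T$ gives the rate. The lower bound shows that no policy can do better, whatever exploration it uses.

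\subsubsection*{Comparison with the literature}

The parking problem goes back to \cite{MM}; see \cite{ST} for continuous time. Bayesian versions with one round and a \emph{known} prior are solved by Tamaki \cite{Tam} in discrete time, and by Ankirchner, Bernburg and Thiel \cite{ABT} for a homogeneous Poisson process with gamma distributed intensity. Equation \eqref{ode} below is the counterpart of the HJB equation of \cite{ABT}. The work closest to ours is \cite{AT}, which treats $Z\equiv1$. From it we take the doubling epochs, the idea of estimating indifference positions through integrated intensities, and the use of the van Trees inequality.

Repeated stopping with independent offers is studied in \cite{GKSW,AGNZ,Wang}, with regret bounds that grow like $\sqrt T$ up to logarithms. Polynomial regret bounds for diffusions with unknown drift are proved in \cite{CS}.

Competing with the Bayes rule of an unknown prior is the empirical Bayes problem of Robbins \cite{Rob}; see \cite{Kar} for a version with sequential tests. For estimating $n$ Poisson means with a compactly supported prior, Polyanskiy and Wu \cite{PW} show that the total regret is of order $(\ln n/\ln\ln n)^2$. Like them, we prove the lower bound by perturbing a prior in many directions. In our problem the decisions are coupled by a Bellman equation and determine what is observed, and the perturbations are of a different kind. Complex-analytic extrapolation has been used for other mixture problems in \cite{PSW}, and correcting a pilot estimator by one Newton step is a classical device \cite[Section 5.7]{vdV}. We are not aware of an earlier regret bound for the parking problem with dependent arrivals.

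\section{The parking problem with a random intensity}\label{sec1}

Fix $S<0$, $H>1$ and $L>1$ such that $L_{low}:=\ln(2)/|S|+1/L<L$, and put $\beta:=-\ln(2)/L_{low}\in(S,0)$. The letters $c,C$ denote positive constants that depend only on $S,L,H$ and may change from line to line. The same applies to the constants implied by $O(\cdot)$ and $\asymp$.

An \emph{environment} is a pair $\gamma=(\lambda,G)$, where $\lambda:[S,\infty)\to[L_{low},L]$ is Lipschitz with constant $L$ and $G$ is a probability measure on $[1,H]$. We denote the set of environments by $\cE=\cE(L,H)$. Given $Z\sim G$, the free lots $\tau_1<\tau_2<\dots$ form a Poisson process on $[S,\infty)$ with intensity $Z\lambda$. We set $\tau_0=S$.

A \emph{rule} is a stopping time $\nu\ge1$ of the sequence $(\tau_k)$ that is almost surely finite in every environment. Its cost is $E|\tau_\nu|$. A sequence $b\in[S,0]^{\mathbb N}$ defines the \emph{threshold rule} $\nu_b:=\min\{k:\tau_k\ge b_k\}$. In this section $\gamma$ is known.

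Put
\[\Lambda(t):=\int_S^t\lambda(u)\,du,\qquad m_k(t):=\int z^ke^{-z\Lambda(t)}G(dz),\qquad \lambda_k:=\lambda\,\frac{m_{k+1}}{m_k}.\]
Then $(\tau_1,\dots,\tau_k)$ has the density $m_k(t_k)\prod_i\lambda(t_i)$. The driver is in \emph{state} $(t,k)$ if she is at position $t$ and has passed $k$ free lots. In this state $Z$ has the posterior law $G_{t,k}(dz)=z^ke^{-z\Lambda(t)}G(dz)/m_k(t)$, and the next lot lies beyond $u\ge t$ with probability $m_k(u)/m_k(t)$. We write $E_{t,k}$ for the corresponding expectation. The mean of $G_{t,k}$ is $m_{k+1}/m_k$, and
\begin{equation}\label{basic}
m_k'=-\lambda_km_k,\qquad L_{low}\le\lambda_k\le HL,\qquad \lambda_{k+1}(t)-\lambda_k(t)\asymp\Var(G_{t,k}).
\end{equation}
Since $(m_{k+1}/m_k)'=-\lambda\Var(G_{t,k})$, all $\lambda_k$ are Lipschitz with constant $C$.

We often use the following fact, which is proved by iteration. If functions $y_k\ge0$ on $[S,0]$ grow at most exponentially in $k$, then
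\begin{equation}\label{iter}
y_k(t)\le a_k+C\int_t^0y_{k+1}(u)\,du\ \text{ for all }k,t
\quad\Longrightarrow\quad y_k\le\sum_{i\ge0}\frac{(C|S|)^i}{i!}\,a_{k+i}.
\end{equation}

Let $(A_k)_{k\ge1}$ be the uniformly bounded solution of
\begin{equation}\label{bellman}
m_k(t)A_k(t)=\int_t^\infty\sgn(u)\,m_k(u)\,du-\int_{t\wedge0}^0m_{k+1}A_{k+1}^-\,d\Lambda,\qquad t\ge S.
\end{equation}
It exists and is unique by Picard iteration. Indeed, after division by $m_k(t)$ the first term is bounded by $1/L_{low}$, and the kernel of the second is bounded by $HL$. For $t\ge0$ we have $A_k(t)\in[1/(HL),1/L_{low}]$. The number $A_k(t)$ will turn out to be the advantage of taking the $k$-th free lot at $t$ over passing it.

\begin{theo}\label{known}
\begin{enumerate}[(a)]
\item On $[S,0]$ we have $1\le A_k'\le C$, and $A_k'$ is Lipschitz with constant $C$. The function $A_k$ has a unique zero $b_k^*$, and $b_k^*\in[\beta,0)$.
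\item Let $d_k:=b_k^*-b_{k-1}^*$, with $b_0^*:=S$. Then $0\le d_{k+1}\le Cd_k$ for all $k\ge1$. If $G$ is not a point mass, then all $d_k$ are positive.
\item The rule $\nu_{b^*}$ is optimal. More precisely, every rule $\nu$ satisfies
\begin{equation}\label{gap}
\Delta(\nu):=E|\tau_\nu|-E|\tau_{\nu_{b^*}}|=E\Big[\sum_{k<\nu}A_k^+(\tau_k)+A_\nu^-(\tau_\nu)\Big].
\end{equation}
\end{enumerate}
\end{theo}

\begin{proof}
Differentiating \eqref{bellman} gives
\begin{equation}\label{ode}
A_k'=1+\lambda_k(A_k+A_{k+1}^-)\qquad\text{on }[S,0].
\end{equation}
Let $W_k:=A_k-A_{k+1}$ and $v_k:=\Var(G_{0,k})$. We claim that $W_k\asymp v_k$ on $[S,0]$.

For $t\le0$, the laws $G_{t,k}$ and $G_{0,k+1}$ have densities in $[c,C]$ with respect to $G_{0,k}$. Writing a variance as $\frac12\iint(z-z')^2$, we get $\Var(G_{t,k})\asymp v_k\asymp v_{k+1}$. Next, $A_k(0)=E_{0,k}\varphi(Z)$, where $\varphi(z)=\int_0^\infty e^{-z(\Lambda(u)-\Lambda(0))}du$ satisfies $-\varphi'\asymp1$. Hence
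\[W_k(0)=-\operatorname{Cov}_{0,k}(Z,\varphi(Z))/E_{0,k}Z\asymp v_k.\]
We can write $A_{k+2}^--A_{k+1}^-=\chi_kW_{k+1}$ with $0\le\chi_k\le1$. Then \eqref{ode} yields
\[-W_k'=-\lambda_kW_k+(\lambda_{k+1}-\lambda_k)A_{k+1}^++\lambda_{k+1}\chi_kW_{k+1},\]
that is,
\[m_k(t)W_k(t)=m_k(0)W_k(0)+\int_t^0m_k\big[(\lambda_{k+1}-\lambda_k)A_{k+1}^++\lambda_{k+1}\chi_kW_{k+1}\big]du.\]
Applying \eqref{iter} to $W_k^-$ with $a_k=0$ shows that $W_k\ge0$. The last display then gives $W_k\ge cv_k$. Applying \eqref{iter} to $W_k$ with $a_k=Cv_k$ gives $W_k\le Cv_k$. This proves the claim.

Since $A_k+A_{k+1}^-=W_k+A_{k+1}^+\ge0$, the statements on $A_k'$ follow from \eqref{ode}. If $A_k>0$ on $(t,0]$, then $A_k'\ge1+L_{low}A_k$ there. So $2\ge1+L_{low}A_k(0)\ge e^{L_{low}|t|}$, which means $t\ge\beta$. This proves (a). Since $A_k(b_{k+1}^*)=W_k(b_{k+1}^*)$, we have $d_{k+1}\asymp v_k$ for $k\ge1$. Together with $d_1\ge\beta-S$ this gives (b).

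For (c) let $Y_k:=|\tau_k|-A_k^-(\tau_k)$. Equation \eqref{bellman} says that
\[E[Y_{k+1}\mid\tau_1,\dots,\tau_k]=|\tau_k|+A_k(\tau_k)=Y_k+A_k^+(\tau_k).\]
Apply optional stopping at $\nu\wedge j$ and let $j\to\infty$. This is allowed because $\tau_k$ increases and $Y_k-\tau_k$ is bounded. We find that $E|\tau_\nu|-EY_1$ equals the right-hand side of \eqref{gap}, which vanishes for $\nu=\nu_{b^*}$.
\end{proof}

\subsubsection*{Optimality gap}

Write $\Delta(b):=\Delta(\nu_b)$. Let $A_k^b(t)+|t|$ be the expected cost of following the thresholds $b$ from the state $(t,k)$.

\begin{lemma}\label{gaplemma}
There is a constant $C_0$ such that $P(\nu_b\ge k)\le C_0^k/k!$ for all $b$ and $k$. Moreover, for $t\le0$,
\begin{align}
\Delta(b)&\le C\sum_{k\ge1}P(\nu_b\ge k)\,(b_k-b_k^*)^2,\label{gapb}\\
0\le A_k^b(t)-A_k(t)&\le\sum_{i\ge1}\frac{C^i}{i!}\,(b_{k+i}-b_{k+i}^*)^2.\label{gapA}
\end{align}
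\end{lemma}

\begin{proof}
The event $\{\nu_b\ge k\}$ requires $k-1$ lots in $[S,0]$, so its probability is at most $(HL|S|)^{k-1}/(k-1)!$. The $k$-th lot contributes to \eqref{gap} only if $\nu_b\ge k$ and $\tau_k$ lies between $b_k$ and $b_k^*$. It then contributes at most $C|b_k-b_k^*|$. The conditional density of $\tau_k$ is at most $HL$, and \eqref{gapb} follows. The same argument, started in the state $(t,k)$, gives \eqref{gapA}.
\end{proof}

\begin{corollary}\label{single}
If $G$ is not a point mass, then $\inf_{x\in[S,0]}\Delta(x,x,\dots)>0$.
\end{corollary}

\begin{proof}
The gap is continuous in $x$. It is positive by \eqref{gap}, since $S<b_1^*<b_2^*$.
\end{proof}

\section{Learning optimal rules}\label{sec2}

From now on the driver knows $S,L,H$, but not $\gamma$. The rounds $n=0,1,\dots$ are independent copies of the model above, each with its own factor $Z$. A round played with the rule $\nu$ reveals $(\tau_1,\dots,\tau_\nu)$ and nothing else.

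\begin{defi}[Policy]
A policy $\pi$ selects for each round $n$ a rule $\nu_n$, as a measurable function of the earlier observations and of an independent random seed. Its regret is
\[\cR^\pi_\gamma(T):=\sum_{n=0}^TE_\gamma[\Delta_\gamma(\nu_n)].\]
\end{defi}

\begin{defi}[Epoch]
Epoch $l\ge0$ consists of the $2^l$ rounds $2^l-1,\dots,2^{l+1}-2$.
\end{defi}

Replacing $(\lambda,Z)$ by $(a\lambda,Z/a)$ changes neither the law of the lots nor $\lambda_k$, $A_k$, $b_k^*$. In the rest of this section and in Sections \ref{sec4}--\ref{sec6}, we represent every environment by the version with
\[\Lambda(\beta)=1.\]
Then $\lambda$ and $Z$ take values in $[c,C]$, and $\lambda$ is Lipschitz with constant $C$. In particular $m_{k+1}\asymp m_k$. On $[S,0]$ we have $m_k\asymp m_k(0)\in[C^{-k-1},C^{k+1}]$.

Our algorithm needs two ingredients. The first is the pair $f^\gamma=(f_0,f_1)$ given by
\begin{equation}\label{f}
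\begin{aligned}
f_0(t)&:=P(\tau_1>t)=m_0(t),\\
f_1(t)&:=P(\tau_1\le t\wedge\beta,\ \tau_2>t\vee\beta)=\Lambda(t\wedge\beta)\,m_1(t\vee\beta).
\end{aligned}
\end{equation}
These events are observed under every threshold rule with $b\in[\beta,0]^{\mathbb N}$. For functions on $[S,\infty)$ let $\|f\|:=\sup|f|+\int|f|$, and for pairs add the two norms. Fix a sequence in $\cE$ whose images are $\|\cdot\|$-dense in the separable set $\{f^\gamma:\gamma\in\cE\}$.

The second ingredient is the volume
\[V_j(x):=\operatorname{vol}\{0<y_1<\dots<y_j:\ y_i<x_i\text{ for all }i\le j\},\qquad V_0:=1,\]
which for increasing $x$ is the volume of a polytope studied in \cite{SP}. Given thresholds $b$ and a position $t$, let
\[I_j:=\{\tau_j\le t<\tau_{j+1},\ \nu_b>j\}\]
be the event that the state $(t,j)$ is visited. With $x_i=\Lambda(b_i\wedge t)$, the density of the lots gives, for bounded $\psi$,
\begin{equation}\label{visit}
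P(I_j)=V_j(x)\,m_j(t),\qquad E[\one_{I_j}\psi(\tau_{j+1})]=V_j(x)\int_t^\infty\psi\,m_{j+1}\,d\Lambda.
\end{equation}

\begin{algorithm}[{\bf Pooled indifference level updating (PILU)}]
Choose $\kappa>0$, any pilot environment $\tilde\gamma_0\in\cE$, and $b^0:=(0,0,\dots)$. In epoch $l\ge0$ write $n=2^l$, $b=b^l$, $\nu=\nu_b$ and $K=\lceil\kappa l^{2/3}\rceil$. A tilde marks quantities computed from $\tilde\gamma_l$; its optimal thresholds are $\tilde b_k$.
\begin{enumerate}
\item Use the rule $\nu$ in all rounds of the epoch.
\item For each $k\le K$ do the following, with $t:=b_k$.
\begin{enumerate}[(a)]
\item Put $\tilde V_j:=V_j\big((\tilde\Lambda(b_i\wedge t))_i\big)$, $h:=(\tilde V_{k-1}/\tilde V_{k-2})^{1/2}$ and
\begin{gather*}
g(u):=\frac{\sgn(u)}{\tilde\lambda(u)}\one_{\{u\ge t\}},\qquad \phi(u):=\frac1h\int_{u-h}^ug(v)\,dv,\\
\tilde w(u):=\big(\tilde\Lambda(u\wedge b_{k+1})-\tilde\Lambda(t)\big)^+.
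\end{gather*}
\item Let $\bar\xi_k$ be the average over the epoch of
\begin{align*}
\xi_k:={}&\frac{\one_{I_{k-2}}}{\tilde V_{k-2}}\,\frac{\phi'}{\tilde\lambda}(\tau_{k-1})+\frac{\one_{I_{k-1}}}{\tilde V_{k-1}}\,(g-\phi)(\tau_k)\\
&+\frac{\one_{I_k}}{\tilde V_k}\Big[(g\tilde w)(\tau_{k+1})+\big(|\tau_\nu|-|\tau_{k+2}|\big)\one_{\{\nu>k+2\}}\Big].
\end{align*}
For $k=1$ use $\phi=0$ and omit the first term.
\item Let $b_k^{l+1}$ be the point of $[\beta,0]\cap[\tilde b_k-n^{-1/3},\tilde b_k+n^{-1/3}]$ closest to
\[t-\frac{\bar\xi_k}{\tilde m_k(t)\tilde A_k'(t)}.\]
\end{enumerate}
\item For $k>K$ set $b_k^{l+1}:=\tilde b_k$.
\item Let $\hat f$ be the empirical version of \eqref{f} in this epoch. Let $\tilde\gamma_{l+1}$ be the first member of the dense sequence with $\|\hat f-f^{\tilde\gamma_{l+1}}\|\le\inf_{\gamma'\in\cE}\|\hat f-f^{\gamma'}\|+1/n$.
\end{enumerate}
\end{algorithm}

On $I_j$ we have $\nu\ge j+1$, so $\xi_k$ is observed. Its mean is close to $m_k(t)A_k(t)$, and step 2(c) is a Newton step towards the zero of $A_k$. A direct estimator of $A_k(t)$ would use only the rounds in $I_k$. The statistic $\xi_k$ moves most of the work to $I_{k-1}$ and $I_{k-2}$, which are typically far more frequent.

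\section{Main results}

\begin{theo}[Upper bound of PILU on the class $\cE(L,H)$]\label{upper}
There are constants $\kappa$ and $C$, depending only on $S,L,H$, such that for all $T\ge0$
\[\sup_{\gamma\in\cE(L,H)}\cR_\gamma^{PILU}(T)\le C\,(\ln(T+2))^{4/3}.\]
\end{theo}

\begin{theo}[Lower bound on the class $\cE(L,H)$]\label{lower}
There are constants $c>0$ and $T_0$, depending only on $S,L,H$, such that for all $T\ge T_0$
\[\inf_{\text{policy }\pi}\ \sup_{\gamma\in\cE(L,H)}\cR_\gamma^\pi(T)\ge c\,(\ln T)^{4/3}.\]
This remains true if the supremum is restricted to $\lambda\equiv L$.
\end{theo}

The proofs are completed in Sections \ref{sec6} and \ref{sec7}. Together, the theorems determine the order of the minimax regret for every $H>1$. The environments of \cite{AT} are those with $G=\delta_1$ and continuously differentiable $\lambda$, for which the order is $\ln T$. By Corollary \ref{single}, the single-threshold policies considered there have linear regret whenever $G$ is not a point mass.

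Our proofs use that $Z$ is bounded and bounded away from zero, so they do not cover gamma distributed factors. We make no claim about the computational cost of step 4.

\section{Preliminary considerations}\label{sec4}

We begin with the volumes. Part (b) of the next lemma is the source of the factor $\sqrt K$ in the regret.

\begin{lemma}\label{vol}
Let $x,x'$ be sequences with values in $[1,X]$.
\begin{enumerate}[(a)]
\item We have $1/j!\le V_j(x)\le X^j/j!$ and $|V_j(x')/V_j(x)-1|\le j^2X^j\max_{i\le j}|x_i-x_i'|$.
\item Let $x$ be nondecreasing, $x_0:=0$ and $r_k:=V_k(x)/V_{k-1}(x)$. Then $x_k-x_{k-1}\le r_k\le X$ and
\[\sum_{k=1}^K\sqrt{r_k}\le5\sqrt{XK}\qquad\text{for all }K.\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), compare with simplices, and note that moving one $x_i$ by $\delta$ changes $V_j$ by at most $\delta X^{j-1}/(j-1)!$. The first claim of (b) follows by integrating out $y_k$.

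For the second claim let $M_k:=\max_{0\le j<k}(x_k-x_j)/(k-j)$. We show that $r_k\le5M_k$. Fix $k$, and put $M=M_k$ and $a_j:=x_k-(k-j)M\le x_j$. For $y>0$ let
\[\Phi_j(y):=V_j((x_i\wedge y)_i),\qquad \Psi_j:=\Phi_j/\Phi_{j-1},\qquad u_j(y):=M\big(2+3e^{(y-a_j)/M}\big).\]
Then $\Phi_j'=\Phi_{j-1}\one_{\{y<x_j\}}$ and $\Psi_j(y)\le y$. We prove by induction on $j\le k$ that $\Psi_j\le u_j$ on $(0,a_j]$. For $j=1$ this holds because $a_1\le M$.

Let $j\ge2$. Almost everywhere on $(0,a_j)$ we have $\Psi_j'=1-\Psi_j\Phi_{j-1}'/\Phi_{j-1}$. If $y\ge a_{j-1}$, then $\Psi_j'\le1<3/e\le u_j'$. If $y<a_{j-1}$ and $\Psi_j(y)>u_j(y)$, then
\[\Psi_j'=1-\frac{\Psi_j}{\Psi_{j-1}}\le\frac{u_{j-1}-u_j}{u_{j-1}}\le\frac{e-1}{2}\,u_j'\le u_j'.\]
So $\Psi_j-u_j$ is negative near $0$ and does not increase where it is positive. Hence it is never positive. Since $a_k=x_k$, we obtain $r_k=\Psi_k(x_k)\le5M_k$.

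It remains to use the covering argument of the Hardy--Littlewood maximal inequality. Given $a>0$, take the largest $k\le K$ with $M_k>a$, and some $j<k$ with $x_k-x_j>a(k-j)$. Repeat this with the indices that are at most $j$. The resulting intervals $(j,k]$ are disjoint, cover $\{k\le K:M_k>a\}$, and have total length at most $X/a$. Therefore the $i$-th largest of $M_1,\dots,M_K$ is at most $X/i$. Finally, $\sum_{i\le K}\sqrt{5X/i}\le5\sqrt{XK}$.
\end{proof}

Next we show that $f^\gamma$ determines the environment in a stable way. Let $\gamma,\tilde\gamma\in\cE$ satisfy $\|f^\gamma-f^{\tilde\gamma}\|\le\eps\le1$.

\begin{lemma}\label{profile}
We have $\|(m_0+\tilde m_0)(\Lambda-\tilde\Lambda)\|\le C\eps$, and $|\lambda-\tilde\lambda|\le C\sqrt\eps$ on $[S,0]$.
\end{lemma}

\begin{proof}
On $[S,\beta]$ we have $\Lambda=f_1/f_1(\beta)$ with $f_1(\beta)\ge c$, so $|\Lambda-\tilde\Lambda|\le C\eps$ there. On $[\beta,\infty)$ we have $f^\gamma=(m_0,m_1)$. The function $y:=m_1(\Lambda-\tilde\Lambda)+m_0-\tilde m_0$ satisfies $|y(\beta)|\le\eps$ and
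\[y'=-\lambda_1y+\lambda_1(m_0-\tilde m_0)-\tilde\lambda(m_1-\tilde m_1).\]
Hence
\[|y(t)|\le\eps e^{-L_{low}(t-\beta)}+C\int_\beta^te^{-L_{low}(t-u)}\big(|m_0-\tilde m_0|+|m_1-\tilde m_1|\big)(u)\,du.\]
Since $m_0\asymp m_1$, this gives $\|m_0(\Lambda-\tilde\Lambda)\|\le C\eps$. By symmetry the same holds with $\tilde m_0$. For the last claim, compare the Lipschitz function $\lambda-\tilde\lambda$ with its average over $[t,t+\sqrt\eps]$.
\end{proof}

\begin{proposition}[Extrapolation]\label{extra}
There is a constant $C_1$ with the following property. Let $R\ge1$ with $\eps\ge e^{-R^3}$, and put $\Gamma_k:=e^{C_1R^2}(C_1R)^k$. Then for all $k\ge1$, on $[S,0]$,
\[\Big|\frac{\tilde m_k}{m_k}-1\Big|\le\eps\Gamma_k,\qquad|\tilde b_k-b_k^*|\le\eps\Gamma_k,\qquad|\tilde A_k'-A_k'|\le\eps\Gamma_k+C\sqrt\eps.\]
\end{proposition}

\begin{proof}
The constant $C_1$ is enlarged finitely many times in the proof. Consider the entire function $F(w):=\int e^{-zw}(G-\tilde G)(dz)$. For $t\ge S$ and $x=\max\{\Lambda(t),\tilde\Lambda(t)\}$ we have
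\begin{equation}\label{mF}
|m_k(t)-\tilde m_k(t)-(-1)^kF^{(k)}(x)|\le C^{k+1}\eps.
\end{equation}
Indeed, if $x=\tilde\Lambda(t)$, the left-hand side is at most $m_{k+1}(t)|\Lambda(t)-\tilde\Lambda(t)|$, and Lemma \ref{profile} applies. The other case is symmetric. Taking $k=0$ shows that $|F|\le C\eps$ on $[0,\infty)$, where we may assume $C\ge2$.

Fix $x\ge0$. The function $u(v):=\ln\big(|F(x+v^2)|/(C\eps)\big)$ is subharmonic and even. It is nonpositive on the real line, and $u(v)\le R^3+C|v|^2$ everywhere. In the upper unit half-disc, the harmonic measure of the arc is $\frac2\pi\arg\frac{1+v}{1-v}\le2|v|$. The maximum principle in the half-disc of radius $R^{3/2}$ therefore gives
\[u(v)\le CR^{3/2}|v|\le C(R^2+R|v|^2)\qquad\text{for }|v|\le R^{3/2}.\]
For larger $|v|$ we have $u(v)\le C|v|^2$. Thus $|F(x+w)|\le\eps e^{CR^2+CR|w|}$ for all $w\in\mathbb C$. Cauchy's estimate on the circle of radius $k/R$ yields $|F^{(k)}(x)|\le\eps\Gamma_k$.

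By \eqref{mF} we get $\sup|m_k-\tilde m_k|\le\eps\Gamma_k$, which gives the first claim. Since $m_k(t),\tilde m_k(t)\le C^{k+1}e^{-L_{low}t}$, splitting the integral at $R^3/L_{low}$ shows that also $\int_S^\infty|m_k-\tilde m_k|\le\eps\Gamma_k$.

Let $D_k:=m_kA_k$. On $[S,0]$, both $D_{k+1}^-$ and its Lipschitz constant are bounded by $C^{k+1}$. Integration by parts gives $|\int_t^0D_{k+1}^-\,d(\Lambda-\tilde\Lambda)|\le C^{k+1}\eps$. So \eqref{bellman} implies
\[|D_k-\tilde D_k|(t)\le\eps\Gamma_k+C\int_t^0|D_{k+1}-\tilde D_{k+1}|\,du.\]
By \eqref{iter}, $|D_k-\tilde D_k|\le\eps\Gamma_ke^{CR}$. After enlarging $C_1$ we obtain $|A_k-\tilde A_k|\le\eps\Gamma_k$. The second claim follows from $A_k'\ge1$. The third follows from \eqref{ode} and Lemma \ref{profile}.
\end{proof}

We now fix the parameter $\kappa$ so large that
\begin{equation}\label{kappa}
\sum_{k>\kappa R^2}\frac{C_0^k}{k!}\,\Gamma_k^2\le1\qquad\text{for all }R\ge1.
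\end{equation}
This is possible because the $k$-th summand is at most $e^{2C_1R^2}(eC_0C_1^2/\kappa)^k$.

\begin{lemma}\label{pilot}
For $l\ge1$ let $\eps_l:=\|f^\gamma-f^{\tilde\gamma_l}\|+2^{-l}$. Then $E[\eps_l^{20}]\le C2^{-10l}$.
\end{lemma}

\begin{proof}
Let $\hat f$ be computed from the $n=2^{l-1}$ rounds of epoch $l-1$. Then $\eps_l\le2\|\hat f-f^\gamma\|+2/n$. On either side of $\beta$, each $\hat f_i$ is an empirical distribution or survival function. The Dvoretzky--Kiefer--Wolfowitz inequality thus gives $P(\sup|\hat f_i-f_i|>a)\le4e^{-2na^2}$. By the Marcinkiewicz--Zygmund inequality, the $L^{20}$-norm of $\hat f_i(t)-f_i(t)$ is at most $Cn^{-1/2}f_i(t)^{1/20}$. This bound decays exponentially in $t$, so Minkowski's inequality takes care of the integral part of the norm.
\end{proof}

\section{MSE of the estimated thresholds}\label{sec5}

Fix an epoch $l\ge l_0$, where $l_0$ is a sufficiently large constant. We use the notation of the algorithm and put $R:=l^{1/3}$, $\eps:=\eps_l$ and $\hat b:=b^{l+1}$. Throughout this section we condition on the epochs $0,\dots,l-1$, and we assume that the event
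\[\Omega_l:=\{\max(\eps_{l-1},\eps_l)\le n^{-9/20}\}\]
has occurred. Thus $b$ and $\tilde\gamma_l$ are fixed, and the rounds of epoch $l$ are i.i.d.

Since $\eps_{l-1},\eps_l\ge e^{-R^3}$, Proposition \ref{extra} applies to $\tilde\gamma_{l-1}$ and to $\tilde\gamma_l$. By the construction of $b$,
\begin{equation}\label{allk}
|b_k-b_k^*|\le(n/2)^{-1/3}+n^{-9/20}\Gamma_k\qquad\text{for all }k.
\end{equation}
For $k\le K+2$, both $\Gamma_k$ and $C^k$ are at most $\exp(Cl^{2/3}\ln l)=n^{o(1)}$. Hence, for such $k$,
\begin{equation}\label{close}
|b_k-b_k^*|\le2n^{-1/3},\qquad|\tilde b_k-b_k^*|\le n^{-1/3},\qquad|\hat b_k-b_k^*|\le2n^{-1/3}.
\end{equation}
Define
\[V_j^*:=V_j\big((\Lambda(b_i^*))_i\big),\qquad r_j:=V_j^*/V_{j-1}^*,\qquad r_0:=1,\qquad p_k:=V_{k-1}^*m_k(0).\]
By Lemma \ref{vol} we have $p_k\le C^k/k!$ and $r_k\ge\max\{cd_k,C^{-k}\}$.

Now let $k\le K$ and $t=b_k$, and abbreviate $V_j:=V_j((\Lambda(b_i\wedge t))_i)$. Since $b^*$ is nondecreasing, $|b_i\wedge t-b_i^*|\le2n^{-1/3}$ for $i\le k$. Lemmas \ref{vol}(a) and \ref{profile} therefore give, for $j\le k$,
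\begin{equation}\label{volumes}
V_j\asymp\tilde V_j\asymp V_j^*,\qquad|V_j/\tilde V_j-1|\le C^k\eps.
\end{equation}
In particular, for $k\ge2$ we have $h^2\asymp r_{k-1}$ and $C^{-k}\le h\le C$. In the same way, a new round played with $\hat b$ reaches the $k$-th lot with probability at most
\begin{equation}\label{reach}
V_{k-1}\big((\Lambda(\hat b_i))_i\big)\,m_{k-1}(S)\le Cp_k.
\end{equation}

\begin{lemma}[Mean of $\xi_k$]\label{bias}
We have $|E\xi_k-m_k(t)A_k^b(t)|\le C^k\eps$.
\end{lemma}

\begin{proof}
Let $U:=m_k(t)E_{t,k}[(|\tau_\nu|-|\tau_{k+2}|)\one_{\{\nu>k+2\}}]$. All integrals below are over $[t,\infty)$. By \eqref{visit} and \eqref{volumes},
\[E\xi_k=\int\frac{\phi'}{\tilde\lambda}m_{k-1}\,d\Lambda-\int\phi\,m_k\,d\Lambda+\int g\,m_k\,d\Lambda+\int g\tilde w\,m_{k+1}\,d\Lambda+U+O(C^k\eps).\]
Recall that $\phi'(u)=(g(u)-g(u-h))/h$. Each of the functions $\phi'/\tilde\lambda$, $g$ and $g\tilde w$ is bounded by $C^k$, has at most three jumps in $(t,\infty)$, and is Lipschitz with constant $C^k$ between the jumps. Moreover, $m_j,|m_j'|\le C^km_0$ for $j\le k+1$.

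By integration by parts and Lemma \ref{profile}, we may thus replace $d\Lambda$ by $\tilde\lambda\,du$ in the first, third and fourth integral, at a cost of $O(C^k\eps)$. At the same cost we may replace $\tilde w$ by $w(u):=(\Lambda(u\wedge b_{k+1})-\Lambda(t))^+$. The first two integrals then cancel, because $\phi(t)=0$ and $dm_{k-1}=-m_k\,d\Lambda$. What remains is
\[\int\sgn(u)\,m_k(u)\,du+\int\sgn(u)\,w(u)\,m_{k+1}(u)\,du+U.\]
In the state $(t,k)$, the event $\{\tau_{k+1}>u\}$ has probability $m_k(u)/m_k(t)$. The event $\{\tau_{k+1}\le u<\tau_{k+2},\ \nu>k+1\}$ has probability $w(u)m_{k+1}(u)/m_k(t)$. So the last display equals $m_k(t)$ times
\[E_{t,k}\big[|\tau_{k+1}|-|t|+(|\tau_{k+2}|-|\tau_{k+1}|)\one_{\{\nu>k+1\}}+(|\tau_\nu|-|\tau_{k+2}|)\one_{\{\nu>k+2\}}\big],\]
and this expectation is $A_k^b(t)$.
\end{proof}

\begin{lemma}[Second moment of $\xi_k$]\label{variance}
We have
\[p_k\,\frac{E\xi_k^2}{m_k(0)^2}\le C\big(\sqrt{r_{k-1}}+d_k+C^kn^{-2/3}\big).\]
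\end{lemma}

\begin{proof}
Let $k\ge2$. On $[t,t+h]\cup[0,h]$ we have $|g-\phi|\le C$ and $|\phi'|\le C/h$. On the rest of $[t,\infty)$ we have $|g-\phi|\le Ch$ and $|\phi'|\le C$.

Put $\delta:=\max_{i=1,2}(b_{k+i}-t)^+$. Then $|g\tilde w|\le C\delta$. In the state $(t,k)$, the event $\{\nu>k+2\}$ requires two lots in $(t,t+\delta]$, so it has probability at most $C\delta^2$. Given this event, $\tau_\nu$ is not later than the first lot after $0$, so $|\tau_\nu|-|\tau_{k+2}|$ has a second moment of at most $C$. By \eqref{visit} and \eqref{volumes},
\[E\xi_k^2\le Cm_k(0)\Big(\frac1{hV_{k-2}^*}+\frac h{V_{k-1}^*}+\frac{\delta^2}{V_k^*}\Big)=\frac{Cm_k(0)^2}{p_k}\Big(\frac{r_{k-1}}h+h+\frac{\delta^2}{r_k}\Big).\]
Here $h\asymp\sqrt{r_{k-1}}$. Theorem \ref{known}(b) and \eqref{close} give $\delta\le Cd_k+4n^{-1/3}$, and hence $\delta^2/r_k\le Cd_k+C^kn^{-2/3}$. For $k=1$ the same argument applies, with the first two terms in the last bracket replaced by $1$.
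\end{proof}

\begin{proposition}\label{mse}
We have
\[\sum_{k\le K}p_k\,E[(\hat b_k-b_k^*)^2]\le C\Big(\frac{\sqrt K}n+\eps^2\Big).\]
\end{proposition}

\begin{proof}
Let $k\le K$. By \eqref{gapA} and \eqref{allk},
\[|A_k^b(t)-A_k(t)|\le Cn^{-2/3}+n^{-9/10}\,\Gamma_k^2\,e^{CR^2}\le Cn^{-2/3}.\]
Since $A_k'$ is Lipschitz, \eqref{close} then gives $A_k^b(t)=A_k'(t)(t-b_k^*)+O(n^{-2/3})$. By Proposition \ref{extra}, the denominator in the Newton step satisfies
\[\tilde m_k(t)\tilde A_k'(t)=m_k(t)A_k'(t)\big(1+O(n^{-1/5})\big)\asymp m_k(0).\]
Using Lemma \ref{bias} and $\frac15+\frac13>\frac12$, we obtain
\[\Big|t-\frac{E\xi_k}{\tilde m_k(t)\tilde A_k'(t)}-b_k^*\Big|\le Cn^{-1/2}+C^k\eps.\]
By \eqref{close}, the interval in step 2(c) contains $b_k^*$, so projecting onto it does not increase the error. Lemma \ref{variance} now yields
\[p_k\,E[(\hat b_k-b_k^*)^2]\le\frac{C^k}{k!}\Big(\frac1n+\eps^2\Big)+\frac Cn\big(\sqrt{r_{k-1}}+d_k+C^kn^{-2/3}\big).\]
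Sum over $k\le K$, and use Lemma \ref{vol}(b), $\sum_kd_k\le|S|$ and $C^K=n^{o(1)}$.
\end{proof}

\section{Proof of Theorem \ref{upper}}\label{sec6}

Let $l\ge l_0$ and keep the notation of Section \ref{sec5}. For $k>K$ we have $\hat b_k=\tilde b_k$. On $\Omega_l$, the bounds \eqref{gapb} and \eqref{reach} and Proposition \ref{extra} give
\[\Delta(\hat b)\le C\sum_{k\le K}p_k(\hat b_k-b_k^*)^2+C\eps_l^2\sum_{k>K}\frac{C_0^k}{k!}\Gamma_k^2.\]
The last sum is at most $1$, by \eqref{kappa} and $K\ge\kappa R^2$. Outside $\Omega_l$ we use $\Delta(\hat b)\le C$, which follows from \eqref{gapb}. Lemma \ref{pilot} gives $E\eps_l^2\le C/n$ and, by Markov's inequality, $P(\Omega_l^c)\le C/n$. Together with Proposition \ref{mse} we obtain, now without conditioning,
\[E[\Delta(b^{l+1})]\le C\sqrt K/n\le C\,l^{1/3}\,2^{-l}.\]
Hence epoch $l+1$ contributes at most $Cl^{1/3}$ to the regret. The epochs up to $l_0$ contribute a constant. The rounds $0,\dots,T$ belong to epochs with index at most $\log_2(T+1)$, and so
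\[\cR_\gamma^{PILU}(T)\le C+C\sum_{l\le\log_2(T+1)}l^{1/3}\le C(\ln(T+2))^{4/3}.\]
No constant depends on $\gamma$, which proves Theorem \ref{upper}.

\section{Lower bound: Proof of Theorem \ref{lower}}\label{sec7}

Take $\lambda\equiv L$ and stretch the street by the factor $L$. This multiplies every regret by $L$. We may thus assume that $\lambda\equiv1$, that $Z\in[1,H]$, and that the new starting point, again called $S$, satisfies
\[s:=b^\circ-S>0,\qquad\text{where }b^\circ:=-\ln2.\]
The results of Section \ref{sec1} carry over by scaling. Let $P^\circ$ and $E^\circ$ refer to $G=\delta_1$, and let $\nu^\circ$ be the rule that takes the first lot after $b^\circ$.

For a signed measure $\mu$ on $[1,H]$, write $\|\mu\|$ for its total variation norm and put
\[a_k(\mu):=\int z^{k-1}e^{-sz}(1-2^{1-z})\,\mu(dz),\qquad q_k:=\frac{s^{k-1}}{(k-1)!}.\]
We first linearize the optimal thresholds around $\delta_1$.

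\begin{lemma}\label{linear}
Let $G=(1-\eta)\delta_1+\eta G'$, where $G'$ is a probability measure on $[1,H]$. Then
\[|b_k^*-b^\circ|\le C^k\eta,\qquad|b_k^*-b^\circ-e^sa_k(G)|\le C^k\eta^2.\]
\end{lemma}

\begin{proof}
For $t\le0$, the first integral in \eqref{bellman} equals $h_k(t):=2m_{k-1}(0)-m_{k-1}(t)$, and $h_k(b^\circ)=-a_k(G)$. For $G=\delta_1$ the functions $D_k=m_kA_k$ do not depend on $k$. Call their common value $D^\circ$. By \eqref{bellman}, its zero is $b^\circ$.

For general $G$, subtracting the two versions of \eqref{bellman} and applying \eqref{iter} gives $|D_k-D^\circ|\le C^k\eta$ on $[S,0]$. Since $(D^\circ)'\ge c$, the first claim follows.

At $t=b_k^*$, the second integrand in \eqref{bellman} vanishes outside $[b_k^*,b_{k+1}^*]$ and is $O(C^k\eta)$ on this interval. So $h_k(b_k^*)=O(C^k\eta^2)$. Between $b^\circ$ and $b_k^*$ we have $h_k'=m_k=e^{-s}+O(C^k\eta)$. This gives the second claim.
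\end{proof}

For a round played with the rule $\nu$, put
\[\cL_\nu(\mu):=\int z^\nu e^{-(z-1)(\tau_\nu-S)}\mu(dz).\]
The likelihood ratio of the observations under $G$ with respect to $P^\circ$ is $\cL_\nu(G)$. By linearity, $E^\circ\cL_\nu(\mu)=\mu(\mathbb R)$. The information that the rule $\nu^\circ$ collects in the direction $\mu$ is
\begin{equation}\label{info}
\mathbb I(\mu):=E^\circ[\cL_{\nu^\circ}(\mu)^2]=e^s\sum_{j\ge0}\frac{s^j}{j!}\int_0^\infty\Big(\int z^{j+1}e^{-zy}e^{-sz}\mu(dz)\Big)^2e^y\,dy.
\end{equation}
The next proposition is the core of the lower bound. It provides a direction that moves $b_k^*$ but is hard to detect.

\begin{proposition}\label{directions}
There is a constant $k_0$ such that for every $k\ge k_0$ there is a signed measure $\mu_k$ on $[1,H]$ with
\[\mu_k(\mathbb R)=0,\qquad\|\mu_k\|\le e^{Ck^{3/2}},\qquad\mathbb I(\mu_k)\le1,\qquad q_k\,a_k(\mu_k)^2\ge\frac c{\sqrt k}.\]
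\end{proposition}

\begin{proof}
Put $p:=k-1$, $\rho:=\sqrt{p/s}$ and $\Theta:=p^p/p!\ge1$. Choose $k_0$ so that $\rho\ge4$. Then $s^j\rho^{2j}/j!\le\Theta$ for all $j$, with equality for $j=p$.

\emph{Step 1: complex intensities.} Consider the functional
\[\cJ f:=\int_{-\pi/3}^{\pi/3}f(\zeta)\,e^{-\ii p\varphi}\,d\varphi,\qquad\zeta=\rho e^{\ii\varphi}.\]
On this arc we have $\operatorname{Re}\zeta\ge\rho/2\ge2$, so $|2^{1-\zeta}|\le1/2$. Hence
\begin{equation}\label{signal}
|\cJ[z^p(1-2^{1-z})]|\ge\rho^p.
\end{equation}
Up to the factor $2\pi$, the numbers $\rho^{-j-1}\cJ[z^{j+1}e^{-zy}]$, $j\ge0$, are distinct Fourier coefficients of $e^{-\zeta y}\one_{\{|\varphi|\le\pi/3\}}$. Bessel's inequality gives
\begin{equation}\label{noise}
\sum_j\frac{s^j}{j!}\int_0^\infty|\cJ[z^{j+1}e^{-zy}]|^2e^y\,dy\le C\Theta\rho^2\int_0^\infty e^{-(\rho-1)y}dy\le C\Theta\rho.
\end{equation}

\emph{Step 2: real intensities.} We approximate $\cJ$ by a measure on $[1,H]$. Let $d:=\min\{H-1,1\}$. For an integer $M$ let $z_i:=1+id/M$, $i=1,\dots,M$, and
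\[B(z):=\prod_{i=1}^M\frac{z-z_i}{z+z_i-3/2},\qquad\mathcal D:=\{\operatorname{Re}z>\tfrac34,\ |z-\tfrac34|<160\rho\}.\]
The squared modulus of the $i$-th factor of $B$ is
\[1-\frac{4(\operatorname{Re}z-3/4)(z_i-3/4)}{|z+z_i-3/2|^2}.\]
It is at most $1-1/(16\rho)$ at the points $\zeta$ of the arc, and at least $1-1/(32\rho)$ on $\partial\mathcal D$. So $|B(\zeta)/B(z)|\le e^{-M/(64\rho)}$ for $z\in\partial\mathcal D$.

Put $\ell_i(\zeta):=B(\zeta)/(B'(z_i)(\zeta-z_i))$. For entire $f$, the residue theorem gives
\[f(\zeta)-\sum_i\ell_i(\zeta)f(z_i)=\frac1{2\pi\ii}\oint_{\partial\mathcal D}\frac{B(\zeta)f(z)}{B(z)(z-\zeta)}\,dz.\]
The contour has length $O(\rho)$, and its distance from $\zeta$ is at least $\rho/4$. Therefore the measure $\bar\mu:=\sum_i(\cJ\ell_i)\,\delta_{z_i}$ satisfies
\begin{equation}\label{approx}
\Big|\cJ f-\int f\,d\bar\mu\Big|\le Ce^{-M/(64\rho)}\sup_{\mathcal D}|f|.
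\end{equation}
It is real, because $\ell_i(\bar\zeta)=\overline{\ell_i(\zeta)}$. Moreover,
\[|B'(z_i)|\ge(2/5)^M(d/M)^{M-1}(i-1)!\,(M-i)!\ge C^{-M},\]
and hence $\|\bar\mu\|\le C^M$.

On $\mathcal D$ we have $|z^p(1-2^{1-z})|\le3(161\rho)^p$ and $|z^{j+1}e^{-zy}|\le(161\rho)^{j+1}e^{-3y/4}$. By \eqref{approx}, replacing $\cJ$ by $\bar\mu$ changes the left-hand side of \eqref{signal} by at most $Ce^{-M/(64\rho)}(161\rho)^p$. The left-hand side of \eqref{noise}, with $\cJ-\bar\mu$ in place of $\cJ$, is at most $Ce^{-M/(32\rho)}\rho^2\exp(161^2p)$. Take $M=\lceil Cp^{3/2}\rceil$ with $C$ so large that these two errors are at most $\rho^p/2$ and $1$, respectively. Then $\mu(dz):=e^{sz}\bar\mu(dz)$ satisfies
\[q_k\,a_k(\mu)^2\ge\Theta/4,\qquad\mathbb I(\mu)\le C\Theta\rho,\qquad\|\mu\|\le e^{Ck^{3/2}}.\]

\emph{Step 3: normalization.} Subtract $\mu(\mathbb R)\delta_1$ from $\mu$. This leaves $a_k(\mu)$ unchanged and at most doubles $\|\mu\|$. It centers $\cL_{\nu^\circ}(\mu)$, so it does not increase $\mathbb I(\mu)$. Finally, divide by $(C\Theta\rho)^{1/2}\ge1$ and recall that $\rho\asymp\sqrt k$.
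\end{proof}

Let $T$ be large, and let $K:=\lfloor c_0(\ln T)^{2/3}\rfloor$. Here $c_0>0$ is a constant so small that
\[Q:=\sum_{k=k_0}^K\|\mu_k\|\le T^{1/20}.\]
Put $\eta:=T^{-1/3}$ and $\omega:=\eta/(2Q)$, so that $\omega^{-2}\le4T^{23/30}$. For $\theta=(\theta_{k_0},\dots,\theta_K)$ with $|\theta_k|\le\omega$, define
\[G_\theta:=(1-\eta)\delta_1+\sum_{k=k_0}^K\big(2\omega|\mu_k|+\theta_k\mu_k\big).\]
This is a probability measure of the form required in Lemma \ref{linear}, and $G_\theta\ge\frac12\delta_1+\omega|\mu_k|$ for each $k$. We write $P_\theta$, $E_\theta$ and $\Delta_\theta$ for the corresponding quantities. We call the random variable inside the expectation in \eqref{gap} the \emph{loss}.

The next two lemmas hold for arbitrary rules. The first extracts estimates of the thresholds from a rule. The second shows that a rule with a small gap cannot collect much more information than $\nu^\circ$.

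\begin{lemma}\label{reduce}
To every rule $\nu$ one can assign numbers $\hat b_k(\nu)$, not depending on $\theta$, such that for all $\theta$
\[\Delta_\theta(\nu)\ge c\sum_{k=k_0}^Kq_k\,\big(\hat b_k(\nu)-b_k^*\big)^2.\]
\end{lemma}

\begin{proof}
Let $\alpha:=s/(2K)$ and $J:=[b^\circ-\alpha/2,b^\circ+\alpha/2]$. For large $T$, the interval $J$ lies in $[S,0]$, and it contains $b_1^*,\dots,b_K^*$ by Lemma \ref{linear}. The events $F_k:=\{\tau_{k-1}<b^\circ-\alpha,\ \tau_k\in J\}$ are disjoint. On $F_k$ the loss is at least
\[\tfrac12\big[(b_k^*-\tau_k)^+\one_{\{\nu\le k\}}+(\tau_k-b_k^*)^+\one_{\{\nu>k\}}\big].\]
For $\nu\ge k$ this follows from $A_k'\ge1$. For $\nu<k$ it holds because the loss is then at least $b_\nu^*-\tau_\nu\ge\alpha/2$.

We have $P_\theta\ge\frac12P^\circ$, and for $t\in J$
\[P^\circ(F_k,\ \tau_k\in dt)=\frac{(s-\alpha)^{k-1}}{(k-1)!}\,e^{-(t-S)}dt\ge c\,q_k\,dt.\]
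Let $\chi(t):=P^\circ(\nu>k\mid F_k,\tau_k=t)$ and $\hat b_k(\nu):=\min J+\int_J\chi(t)\,dt$. Then the expected loss on $F_k$ is at least
\[c\,q_k\int_J|t-b_k^*|\,\big|\chi(t)-\one_{\{t<b_k^*\}}\big|\,dt\ge\frac c4\,q_k\big(\hat b_k(\nu)-b_k^*\big)^2.\]
Here we used that $\int|t-b_k^*|f(t)\,dt\ge\frac14(\int f)^2$ whenever $0\le f\le1$. Now sum over $k$.
\end{proof}

\begin{lemma}\label{fisher}
For every rule $\nu$ and $k_0\le k\le K$, the score $\sigma:=\cL_\nu(\mu_k)/\cL_\nu(G_\theta)$ for the parameter $\theta_k$ satisfies $|\sigma|\le1/\omega$, $E_\theta\sigma=0$ and
\[E_\theta\sigma^2\le2+C\omega^{-2}\Delta_\theta(\nu)+CQ^2\big(\eta+\Delta_\theta(\nu)/\eta\big)^{1/2}.\]
\end{lemma}

\begin{proof}
The first two claims follow from $G_\theta\ge\omega|\mu_k|$ and $\mu_k(\mathbb R)=0$. Since $\cL_\nu(G_\theta)\ge1/2$, the event $\{\nu=\nu^\circ\}$ contributes at most $2\,\mathbb I(\mu_k)\le2$ to $E_\theta\sigma^2$.

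If $\nu$ passes a lot to the right of $0$, the loss is at least $c$. So this event has probability at most $C\Delta_\theta(\nu)$, and it contributes at most $C\omega^{-2}\Delta_\theta(\nu)$.

In the remaining case we have $\nu\ne\nu^\circ$ and $\nu\le N+1$, where $N$ is the number of lots in $[S,0]$. Then $|\sigma|\le2QH^{N+1}$, and $E_\theta H^{4N}\le C$. By the Cauchy--Schwarz inequality it suffices to show that
\[P_\theta(\nu\ne\nu^\circ)\le C\big(\eta+\Delta_\theta(\nu)/\eta\big).\]
If $\nu\ne\nu^\circ$, the two rules decide differently at the lot $j=\nu\wedge\nu^\circ$. Suppose that $\tau_j>0$, or that $\tau_j$ has distance more than $\eta$ from the interval between $b^\circ$ and $b_j^*$. Then $\nu^\circ$ decides correctly, and $\nu$ incurs a loss of at least $|A_j(\tau_j)|\ge c\eta$. This has probability at most $C\Delta_\theta(\nu)/\eta$. The density of $\tau_j$ on $[S,0]$ is at most $C^j/j!$. By Lemma \ref{linear}, the opposite case therefore has probability at most $\sum_jC^j\eta/j!\le C\eta$.
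\end{proof}

To finish, we use the van Trees inequality \cite{GL} in the following form. Let a real parameter in a compact interval have a $C^1$ prior density $q$ that vanishes at the endpoints. Let the likelihood be continuously differentiable in the parameter, with a centered score and Fisher information $I$. Then the Bayes mean squared error of every estimator is at least $(\int Iq+\int(q')^2/q)^{-1}$.

Fix a policy. Let the $\theta_k$ be independent, each with the $\mathrm{Beta}(3,3)$ law transported to $[-\omega,\omega]$. For this prior, $\int(q')^2/q=10/\omega^2$. Let $\bar E$ denote the joint expectation, and let $\bar\cR:=\sum_{n=0}^T\bar E\Delta_\theta(\nu_n)$ be the Bayes regret. It suffices to show that $\bar\cR\ge c(\ln T)^{4/3}$, so we may assume that $\bar\cR\le(\ln T)^2$.

Let $T^{9/10}\le n\le T$. The likelihood of the rounds $0,\dots,n-1$ is the product of the factors $\cL_{\nu_i}(G_\theta)$, and their scores are bounded martingale differences. By Lemma \ref{fisher} and Jensen's inequality, the averaged Fisher information for $\theta_k$ plus the information of the prior is at most
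\[2n+C\omega^{-2}(1+\bar\cR)+CQ^2n\Big(\eta+\frac{\bar\cR}{n\eta}\Big)^{1/2}\le2n+CT^{23/30}(\ln T)^2+CnT^{-1/15}.\]
For large $T$ this is at most $3n$.

The function $\psi_k(\theta):=b^\circ+e^sa_k(G_\theta)$ is affine in $\theta_k$, with slope $e^sa_k(\mu_k)$. The number $\hat b_k(\nu_n)$ depends only on the first $n$ rounds and the seed. Apply the van Trees inequality with the other coordinates of $\theta$ fixed, and then average over them with Jensen's inequality. By Proposition \ref{directions},
\[q_k\,\bar E\big[(\hat b_k(\nu_n)-\psi_k(\theta))^2\big]\ge\frac{q_k\,a_k(\mu_k)^2}{3n}\ge\frac c{n\sqrt k}.\]
Lemmas \ref{reduce} and \ref{linear} now give
\[\bar E\Delta_\theta(\nu_n)\ge\frac cn\sum_{k=k_0}^K\frac1{\sqrt k}-\eta^4\sum_{k\ge1}C^kq_k\ge\frac{c\sqrt K}n-CT^{-4/3}.\]
Summing over $T^{9/10}\le n\le T$ yields
\[\bar\cR\ge c\sqrt K\,\ln T-CT^{-1/3}\ge c\,(\ln T)^{4/3}\]
for all large $T$. This proves Theorem \ref{lower}.

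\end{document}
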